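\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{condition}{Condition}
\newtheorem{remark}{Remark}[section]

\newcommand{\Sig}{\boldsymbol\Sigma}
\newcommand{\Om}{\boldsymbol\Omega}
\newcommand{\Th}{\boldsymbol\Theta}
\newcommand{\Del}{\boldsymbol\Delta}
\newcommand{\bxi}{\boldsymbol\xi}
\newcommand{\bbeta}{\boldsymbol\beta}
\newcommand{\bio}{\boldsymbol\iota}
\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\bA}{\mb A}\newcommand{\bB}{\mb B}\newcommand{\bG}{\mb G}
\newcommand{\bH}{\mb H}\newcommand{\bI}{\mb I}\newcommand{\bL}{\mb L}
\newcommand{\bM}{\mb M}\newcommand{\bN}{\mb N}\newcommand{\bS}{\mb S}
\newcommand{\bU}{\mb U}\newcommand{\bV}{\mb V}\newcommand{\bW}{\mb W}
\newcommand{\bX}{\mb X}\newcommand{\bY}{\mb Y}\newcommand{\bZ}{\mb Z}
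\newcommand{\E}{\mathbb E}\newcommand{\eP}{\mathbb P}
\newcommand{\T}{\top}\newcommand{\F}{\mathrm F}
\newcommand{\Op}{O_{\mathrm p}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\wh}{\widehat}\newcommand{\wt}{\widetilde}
\allowdisplaybreaks

\title{\bf Minimax covariance and precision matrix estimation\\ with observable factors and latent variable clusters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider high-dimensional time series driven by observable factors and latent cluster variables, under the polynomial tail and strong mixing conditions of Li, Qiao and Yu (2025). We determine the minimax rates, up to constants, for the three losses in their main theorem. For $p$ series, $T$ observations and any number $K$ of clusters, the elementwise rate is $\sqrt{\log p/T}$ and the weighted quadratic rate is $T^{-1/2}+K/\sqrt{p\max(K,T)}$. The rate for the precision matrix depends on two further quantities: a power of $K$ fixed by the tail and mixing conditions, and the variation of the factor loadings within clusters. Pervasiveness of the factors cannot replace the latter, and we show that the earlier precision matrix bound is false as stated. Our estimators need no knowledge of the clusters or their number. They allow unbalanced clusters with as few as two members, weak factors, and any polynomial growth of $p$.
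\end{abstract}

\noindent{\it Key words:} Factor model; Heavy tails; Minimax lower bound; Strong mixing; Variable clustering.

\section{Introduction}\label{sec:intro}

Large covariance and precision matrices are basic inputs to portfolio choice and risk measurement, and estimating them from a short sample requires structure. A standard approach removes a few common factors and assumes that the remainder has a diagonal or sparse covariance matrix \citep{fan2008,fan2011,fan2013}. \citet{li2025} found the residual correlations of stock returns too dense for this assumption. They replaced it by the variable clustering model of \citet{bunea2020}, which gives
\begin{equation}\label{model}
y_{it}=\mb b_i^\T\mb f_t+u_{it},\qquad u_{it}=z_{g(i),t}+e_{it},\qquad i=1,\dots,p,\quad t=1,\dots,T.
\end{equation}
The factors $\mb f_t$ are observed, the unknown map $g$ assigns each series to one of $K$ clusters, and the $e_{it}$ are uncorrelated across $i$.

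Let $\Sig$ be the covariance matrix of $(y_{1t},\dots,y_{pt})^\T$. Under tail and mixing conditions indexed by $l>2$, with balanced clusters, pervasive factors and $p=o(T^{(l-1)/2})$, Theorem~3 of \citet{li2025} states the rates
\begin{equation}\label{old}
\sqrt p\,\omega^2+K\omega+K^{3/2}/p,\qquad K\omega+K/p,\qquad K\omega+K/p,
\end{equation}
where $\omega=\max\{p^{2/l}T^{-(l-1)/l},(\log p/T)^{1/2}\}$. These refer to $\Sig$ in the weighted quadratic norm, $\Sig$ in the elementwise maximum norm, and $\Sig^{-1}$ in the operator norm. The last also requires $K\omega\to0$. Related work treats independent data without factors: \citet{bunea2020} find the separation needed to recover the clusters, and \citet{eisenach2020} develop entrywise inference for a sparse precision matrix of Gaussian cluster variables. We know of no sharper bounds than \eqref{old} for model \eqref{model} under these conditions, and of no lower bounds.

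This paper makes three contributions.
\begin{itemize}
\item First, we construct estimators whose rates for the three losses are, for balanced clusters,
\begin{equation}\label{new}
\begin{gathered}
\frac1{\sqrt T}+\frac{K}{\sqrt{p(K\vee T)}},\qquad\qquad \sqrt{\frac{\log p}{T}},\\
\sqrt{\frac{\log p}{T}}+\frac{K}{K+\lambda}\bigg(1\wedge\sqrt{\frac{K^{l/(l-1)}}{T}}\bigg)+\bigg(1\wedge\sqrt{\frac{p}{T(1+\lambda)}}\bigg).
\end{gathered}
\end{equation}
Here $\lambda\in[0,p]$ measures the variation of the loadings within clusters. The tail and mixing conditions are unchanged. The results extend to unbalanced clusters, and they need neither pervasiveness nor a link between $l$ and the polynomial growth of $p$.

\item Second, we prove matching lower bounds, with no logarithmic gaps. For $p>T$, the first rate in \eqref{new} is attained by a reduced version of the estimator that attains the other two. We show that two estimators are needed in general, because elementwise consistency forces a weighted quadratic error of order $\sqrt p/T$.

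\item Third, we show that the last rate in \eqref{old} cannot hold under its stated conditions. Those conditions allow $\lambda$ to stay bounded while $p=T$, and then no estimator of $\Sig^{-1}$ is uniformly consistent.
\end{itemize}

Section~\ref{sec:method} describes the estimators, Section~\ref{sec:theory} gives the upper and lower bounds, and Section~\ref{sec:disc} discusses their limits. The appendix contains the proofs.

For a matrix, $\|\cdot\|$, $\|\cdot\|_\F$ and $\|\cdot\|_{\max}$ are the operator, Frobenius and elementwise maximum norms. The weighted quadratic norm of \citet{fan2008} is $\|\bM\|_{\Sig}=p^{-1/2}\|\Sig^{-1/2}\bM\Sig^{-1/2}\|_\F$. We write $\preceq$ for the positive semidefinite order, $[p]=\{1,\dots,p\}$, $x\wedge y=\min(x,y)$ and $x\vee y=\max(x,y)$. The relation $x\lesssim y$ means $x\le Cy$ for a constant $C$, and $x\asymp y$ means $x\lesssim y\lesssim x$.

\section{Methodology}\label{sec:method}

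\subsection{Model setting}

In vector form, \eqref{model} reads $\mb y_t=\bB\mb f_t+\mb u_t$ and $\mb u_t=\bA\mb z_t+\mb e_t$. The loading matrix $\bB$ is $p\times r$ with $r$ fixed. The $p\times K$ membership matrix $\bA$ has $A_{ik}=1$ if $i$ lies in the cluster $G_k$, and $A_{ik}=0$ otherwise. Put $p_k=|G_k|$. With subscripts denoting the covariance matrices of the components,
\[
\Sig=\bB\Sig_f\bB^\T+\Sig_u,\qquad \Sig_u=\bA\Sig_z\bA^\T+\Sig_e .
\]
The matrix $\bW=(\bA^\T\bA)^{-1}\bA^\T$ takes cluster averages, and $\bH=\bA\bW$ projects onto the column space of $\bA$.

\begin{remark}
If $\bar{\mb b}_k$ is the average loading in $G_k$, then
\[
\bB^\T(\bI-\bH)\bB=\sum_{k=1}^K\sum_{i\in G_k}(\mb b_i-\bar{\mb b}_k)(\mb b_i-\bar{\mb b}_k)^\T .
\]
This matrix, rather than $\bB^\T\bB$, measures factor strength for the purpose of estimating $\Sig^{-1}$. A market factor with all loadings equal to one is pervasive, but it has no variation within clusters.
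\end{remark}

\subsection{Estimation procedure}

We keep the three-step outline of \citet{li2025} and change the estimators used in it. The inputs are the index $l$ and the eigenvalue bound $c_1$ from Section~\ref{sec:theory}, and a sufficiently large constant $C_0$.

\medskip\noindent\textbf{Step 1.}
Let $\mb x_t=(\mb y_t^\T,\mb f_t^\T)^\T$ and $\bM=\E(\mb x_t\mb x_t^\T)$. Set
\[
d=(p+r)^2,\quad J=\Big\lfloor\frac{\log d}{\log T}\Big\rfloor,\quad b=2\lceil\log d\rceil+1,\quad n=\Big\lfloor\frac{T}{2\cdot3^Jb}\Big\rfloor,\quad \eta=\frac{C_0}{\sqrt n}.
\]
Form $2\cdot3^Jb$ consecutive time blocks of length $n$, and average $\mb x_t\mb x_t^\T$ over each odd-numbered block. Entrywise medians within consecutive groups of $b$ averages give $3^J$ matrices of level $0$. Entrywise medians of consecutive disjoint triples of level $k$ give the matrices of level $k+1$. Let $\wt\bM$ be the single matrix of level $J$.

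Define $\wh M_{ij}$ as the point of $[\wt M_{ij}-\eta,\wt M_{ij}+\eta]$ nearest to $\bar M_{ij}=T^{-1}\sum_tx_{it}x_{jt}$. From the blocks of $\wh\bM$, compute
\[
\wh\bB=\wh\bM_{yf}\wh\bM_{ff}^{-1},\qquad \check\Sig_u=\wh\bM_{yy}-\wh\bM_{yf}\wh\bM_{ff}^{-1}\wh\bM_{fy}.
\]
Let $\wh\Sig_f$ be the sample covariance matrix of the factors.

\medskip\noindent\textbf{Step 2.}
Join $i$ and $j$ if $\max_{j'\ne i,j}|\check\Sigma_{u,ij'}-\check\Sigma_{u,jj'}|<c_1/2$. The connected components $\wh G_1,\dots,\wh G_{\wh K}$ of this graph define $\wh\bA$ and $\wh\bW$.

\medskip\noindent\textbf{Step 3.}
Let $\check\Sigma_{z,kk'}$ be the average of $\check\Sigma_{u,ij}$ over $i\in\wh G_k$ and $j\in\wh G_{k'}$ with $i\ne j$. Let $\wh\Sig_e$ be diagonal, with entry $\check\Sigma_{u,ii}-\check\Sigma_{z,kk}$ for $i\in\wh G_k$. A second estimator of $\Sig_z$ is
\[
\bS=\frac1T\sum_{t=1}^T\wh{\mb z}_t\wh{\mb z}_t^\T-\wh\bW\wh\Sig_e\wh\bW^\T,\qquad \wh{\mb z}_t=\wh\bW(\mb y_t-\wh\bB\mb f_t).
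\]
The matrix $\check\Sig_z$ has small entrywise errors, while $\bS$ has a small relative error in operator norm. To combine them, put $\rho(\bV,\bS)=1\wedge\|\bS^{-1/2}\bV\bS^{-1/2}-\bI\|$ if $\bS$ is positive definite, and $\rho(\bV,\bS)=1$ otherwise. Let $\wh\Sig_z$ minimize
\begin{equation}\label{objective}
\mathcal L(\bV)=\frac{\|\bV-\check\Sig_z\|_{\max}}{\sqrt{\log p}}+\frac{\|\bV-\check\Sig_z\|_\F}{\wh K}+\frac{\rho(\bV,\bS)}{\wh K^{l/(2l-2)}}
\end{equation}
over $\bV\succeq c_1\bI$. A minimizer exists by continuity and coercivity. Since $\rho(\cdot,\bS)$ is the minimum of two convex functions, it is found by solving two convex programs. The final estimators are
\[
\wh\Sig_u=\wh\bA\wh\Sig_z\wh\bA^\T+\wh\Sig_e,\qquad \wh\Sig=\wh\bB\wh\Sig_f\wh\bB^\T+\wh\Sig_u .
\]
For the weighted quadratic loss we also use the reduced versions
\[
\wh\Sig_u^\circ=1\{\wh K\le T\}\,\wh\bA\wh\Sig_z\wh\bA^\T+\wh\Sig_e,\qquad
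\wh\Sig^\circ=1\{p\le T\}\,\wh\bB\wh\Sig_f\wh\bB^\T+\wh\Sig_u^\circ,
\]
which equal $\wh\Sig_u$ and $\wh\Sig$ when $p\le T$. If a step is undefined or $\wh\Sig_e$ is not positive definite, all four estimators are set to $\bI$.

\begin{remark}
Step 1 combines the median of means \citep{nemirovsky1983} with the iterated medians of \citet{rousseeuw1990}; see \citet{lovas2026} for the median of means under strong mixing. Step 2 uses the covariance difference of \citet{bunea2020}. Subtracting the noise variance from the covariance of cluster averages, as in \citet{eisenach2020}, removes the bias responsible for the term $K/p$ in \eqref{old}.
\end{remark}

\section{Theoretical properties}\label{sec:theory}

Let $\mathcal F_s^{s'}$ be generated by $(\mb e_t,\mb z_t,\mb f_t)$ for $s\le t\le s'$. The strong mixing coefficient $\alpha(h)$ is the supremum of $|\eP(E\cap E')-\eP(E)\eP(E')|$ over all $s$, $E\in\mathcal F_{-\infty}^s$ and $E'\in\mathcal F_{s+h}^\infty$. The constants $l>2$ and $\tau,\nu,c_1,C_1>0$ below are fixed, whereas $p,K,m$ and $\lambda$ may vary with $T$.

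\begin{condition}\label{c1}
(i) The process $(\mb e_t,\mb z_t,\mb f_t)$ is strictly stationary. For each $t$ its three components are mutually uncorrelated, and $\mb e_t$ and $\mb z_t$ have mean zero. (ii) $\Sig_e$ is diagonal, and all eigenvalues of $\Sig_e$, $\Sig_z$ and $\Sig_f$ are at least $c_1$.
\end{condition}

\begin{condition}\label{c2}
(i) Each coordinate $X$ of $(\mb e_t,\mb z_t,\mb f_t)$ satisfies $\eP(|X|>x)\le C_1x^{-2(l+\tau)}$ for $x>0$. (ii) $\alpha(h)\le C_1h^{-(l-1)(l+\tau)/\tau}$ for $h\ge1$.
\end{condition}

\begin{condition}\label{c3}
$p\to\infty$, $p\le T^\nu$ and $\min_kp_k\ge m$ for an integer $m\ge2$.
\end{condition}

\begin{condition}\label{c4}
$\|\bB\|_{\max}\le C_1$ and $\bB^\T(\bI-\bH)\bB\succeq\lambda\bI$, where $0\le\lambda\le p$.
\end{condition}

Conditions~\ref{c1} and \ref{c2} are those of \citet{li2025}, except that we make explicit that the factors have bounded means and a nondegenerate covariance matrix. No independence is assumed, and $\|\Sig_z\|$ may be of order $K$. Condition~\ref{c3} follows from their Conditions 3 and 5. Condition~\ref{c4} with $\lambda=0$ is their Condition 6(ii). Their separation and pervasiveness conditions are not imposed.

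Let $\mathcal P=\mathcal P(p,K,m,\lambda)$, with $Km\le p$, be the class of models with $K$ clusters that satisfy Conditions~\ref{c1}--\ref{c4}. All limits are taken as $T\to\infty$, and all $\Op$ bounds are uniform over $\mathcal P$. Define
\begin{gather*}
\omega_0=\sqrt{\frac{\log p}{T}},\qquad \phi=\frac1{\sqrt T}+\frac{K}{\sqrt{p(K\vee T)}},\qquad \zeta=1\wedge\sqrt{\frac{K^{l/(l-1)}}{T}},\qquad \kappa=\frac1m+\frac{K}{K+\lambda},\\
\psi_u=\omega_0+\frac{\zeta}{m},\qquad \psi=\omega_0+\kappa\zeta+\bigg(1\wedge\sqrt{\frac{p}{T(1+\lambda)}}\bigg).
\end{gather*}
In Theorems~\ref{t1}--\ref{t3}, $C_0$ is any constant above a threshold that depends only on $(l,\tau,r,C_1)$.

\begin{theorem}\label{t1}
Under Conditions~\ref{c1}--\ref{c4}, with probability tending to one uniformly over $\mathcal P$, $\wh K=K$ and $\{\wh G_1,\dots,\wh G_{\wh K}\}=\{G_1,\dots,G_K\}$.
\end{theorem}

We next treat the covariance matrix that remains after the factors are removed.

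\begin{theorem}\label{t2}
Under Conditions~\ref{c1}--\ref{c4}:\\
{\rm(i)} $\|\wh\Sig_u-\Sig_u\|_{\Sig_u}=\Op(T^{-1/2}+K/\sqrt{pT})$ and $\|\wh\Sig_u^\circ-\Sig_u\|_{\Sig_u}=\Op(\phi)$;\\
{\rm(ii)} $\|\wh\Sig_u-\Sig_u\|_{\max}=\Op(\omega_0)$;\\
{\rm(iii)} $\|\wh\Sig_u^{-1}-\Sig_u^{-1}\|=\Op(\psi_u)$.
\end{theorem}

Our main upper bound concerns $\Sig$ itself.

\begin{theorem}\label{t3}
Under Conditions~\ref{c1}--\ref{c4}:\\
{\rm(i)} $\|\wh\Sig-\Sig\|_{\Sig}=\Op(T^{-1/2}+K/\sqrt{pT}+\sqrt p/T)$ and $\|\wh\Sig^\circ-\Sig\|_{\Sig}=\Op(\phi)$;\\
{\rm(ii)} $\|\wh\Sig-\Sig\|_{\max}=\Op(\omega_0)$;\\
{\rm(iii)} $\|\wh\Sig^{-1}-\Sig^{-1}\|=\Op(\psi)$.
\end{theorem}

\begin{remark}
Both rates in (i) are of strictly smaller order than the first rate in \eqref{old}. Part (ii) removes the factor $K$, the bias $K/p$ and the polynomial term of $\omega$. For balanced clusters, $m\asymp p/K$ gives $\kappa\asymp K/(K+\lambda)$, which yields \eqref{new}. If also $\lambda\asymp p$, then
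\[
\psi\asymp\omega_0+(K/p)\,\zeta .
\]
In that case $\wh\Sig^{-1}$ is consistent for every $K=o(p)$, even when $K$ exceeds $T$. By comparison, $K\omega\to0$ requires $K=o(\sqrt{T/\log p})$.
\end{remark}

The next theorem shows that $\phi$, $\omega_0$, $\psi_u$ and $\psi$ are the minimax rates.

\begin{theorem}\label{t4}
Suppose that $p\to\infty$, $p\le T^\nu$, $c_1\le1/2$, and $C_1$ exceeds a constant depending on $(l,\tau,r)$. There is $c>0$ such that, for all large $T$ and all matrix-valued estimators $\wt\Sig$ and $\wt\Om$, each of the following events has probability at least $1/3$ under some model in $\mathcal P$:\\
{\rm(i)} $\{\|\wt\Sig-\Sig\|_{\Sig}\ge c\phi\}$, and likewise $\{\|\wt\Sig-\Sig_u\|_{\Sig_u}\ge c\phi\}$;\\
{\rm(ii)} $\{\|\wt\Sig-\Sig\|_{\max}\ge c\omega_0\}$, and likewise $\{\|\wt\Sig-\Sig_u\|_{\max}\ge c\omega_0\}$;\\
{\rm(iii)} $\{\|\wt\Om-\Sig^{-1}\|\ge c\psi\}$, and likewise $\{\|\wt\Om-\Sig_u^{-1}\|\ge c\psi_u\}$;\\
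{\rm(iv)} $\{\|\wt\Sig-\Sig\|_{\max}>1/2\}\cup\{\|\wt\Sig-\Sig\|_{\Sig}\ge c(\phi+\sqrt p/T)\}$.\\
This remains true if the partition is fixed and known, provided that at least half of its clusters have at most $2m$ members.
\end{theorem}

\begin{remark}
(i) The last assertion covers balanced clusters with $m=\lfloor p/K\rfloor$. Not knowing the clusters therefore costs at most a constant factor.
(ii) By part (iv), when $K\le T$ the weighted quadratic rate of $\wh\Sig$ is optimal among estimators that are uniformly consistent in the maximum norm.
(iii) The power $K^{l/(l-1)}$ comes from rare and persistent shocks that hit many clusters at once. Condition~\ref{c2} permits them because it restricts tails one coordinate at a time. They leave the elementwise rate unchanged, but no estimator of the precision matrix can avoid their effect.
\end{remark}

Finally, a bound for $\Sig^{-1}$ must involve $\lambda$ even when the factors are pervasive.

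\begin{theorem}\label{t5}
Let $r=1$, $K=2$, and let $p=T$ be even. There are families of Gaussian models, satisfying Conditions 1--6 of \citet{li2025} with $l=4$ and fixed constants, with the following property. For some $c>0$, all large $T$ and every estimator $\wt\Om$, some model in the family has $\eP(\|\wt\Om-\Sig^{-1}\|\ge c)\ge1/2$.
\end{theorem}

\begin{remark}
Here $K\omega+K/p\asymp T^{-1/4}$, so Theorem~\ref{t5} contradicts Theorem 3(iii) of \citet{li2025}. Their proof uses their Lemma 14(iii), which bounds the smallest eigenvalue of $\bI+\wh\Sig_c\wh\Sig_e^{-1}$ below by a multiple of $p$. The matrix $\wh\Sig_c$ there has rank at most $r+K<p$, so that eigenvalue equals one. This objection does not affect the first two rates in \eqref{old}.
\end{remark}

\section{Discussion}\label{sec:disc}

The estimators adapt to the partition, to $K$, to the cluster sizes and to $\lambda$, but they use the constants $l$, $c_1$ and $C_0$. They are designed to settle the rates, and we have not studied their finite-sample performance. Data-driven tuning would be needed for applications. We have also kept $r$ fixed and the eigenvalues of $\Sig_z$ bounded away from zero. If those eigenvalues may vanish, exact cluster recovery can fail, and our results do not determine the minimax rate for the precision matrix.

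\appendix
\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\section{Proofs of the results in Section~\ref{sec:theory}}

Constants depend only on $(l,\tau,r,\nu,c_1,C_1,C_0)$, and $T$ is taken sufficiently large. Put $q=l+\tau$, $a=(l-1)q/\tau$, $D=K^{l/(l-1)}$ and $R_0=K^{q/(q-1)}$. Direct calculation using $l>2$ gives
\begin{equation}\label{exponents}
a>1,\qquad 1/a+2/q<1,\qquad R_0^{1+1/a}=D,\qquad (K/R_0)^q=1/R_0 .
\end{equation}
For a random element $X$ of a Euclidean space, let $Q_X(u)=\inf\{x\ge0:\eP(\langle X,X\rangle^{1/2}>x)\le u\}$. Matrices carry the Frobenius inner product. We call a sequence $Y_t$ \emph{local} if it is a fixed function of $(\mb e_t,\mb z_t,\mb f_t)$.

\subsection{Proof of Theorem~\ref{t1}}

We need two lemmas. The first is the Hilbert space form of Rio's covariance inequality.

\begin{lemma}[\citealp{mpu1997}]\label{l1}
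Let $X$ and $Y$ be square-integrable elements of a Euclidean space, measurable with respect to $\mathcal F_{-\infty}^s$ and $\mathcal F_{s+h}^\infty$. With a universal constant $C$, which does not depend on the dimension,
\[
|\E\langle X,Y\rangle-\langle\E X,\E Y\rangle|\le C\int_0^{\alpha(h)}Q_X(u)Q_Y(u)\,du .
\]
\end{lemma}

At most $(C_1/u)^{1/a}$ lags $h\ge1$ have $\alpha(h)>u$. Summing over lags shows that, for every local sequence and every $s\ge1$,
\begin{equation}\label{variance}
\E\Big\|\sum_{t=1}^s(Y_t-\E Y_t)\Big\|_\F^2\lesssim s\int_0^1u^{-1/a}Q_{Y_1}^2(u)\,du .
\end{equation}
Each product $x_{it}x_{jt}$ has $Q(u)\lesssim u^{-1/q}$. By \eqref{exponents} and \eqref{variance}, its average over $s$ consecutive times has variance at most $C_2/s$, where $C_2$ depends on $(l,\tau,r,C_1)$. The same argument gives $\|\wh\Sig_f-\Sig_f\|=\Op(T^{-1/2})$. We require $C_0^2\ge4e^2C_2$.

\begin{lemma}\label{l2}
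The event $\mathcal E=\{\|\wt\bM-\bM\|_{\max}\le\eta\}$ has probability tending to one, and $\eta\asymp\omega_0$.
\end{lemma}

\begin{proof}
Condition~\ref{c3} gives $J\lesssim1$ and $n\asymp T/\log p$, so $\eta\asymp\omega_0$. Put $\epsilon=d^{-2}+bn^{-a}$ and $\theta=d\wedge T$. Then $\theta\epsilon\to0$, because $a>1$.

Call an entry bad if it differs from the corresponding entry of $\bM$ by more than $\eta$. A median is bad only if more than half of its inputs are bad. By Chebyshev's inequality, an entry of a block average is bad with probability at most $(2e)^{-2}$. For a fixed entry, replace the $b$ indicators of bad blocks by independent copies, one at a time, starting from the last. Each replacement changes the probability of a bad majority by the covariance of one indicator with a $[0,1]$-valued function of the earlier ones. This change is $O(\alpha(n))$ by Lemma~\ref{l1}. For independent indicators the probability is at most $2^b(2e)^{-b}\le d^{-2}$. Hence each entry of level $0$ is bad with probability $O(\epsilon)$. Since $J\lesssim1$, the same holds at every level.

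Call a matrix of level $k$ regular if it has fewer than $s_k=d\theta^{-k-1}$ bad entries. We show by induction that it is irregular with probability $O(\theta\epsilon)$. For $k=0$ this is Markov's inequality. Now take a triple of level $k$. Let $\chi_i\in\{0,1\}^d$ mark the bad entries of its $i$th member if that member is regular, and let $\chi_i=0$ otherwise. Then $\|\chi_i\|^2=\|\chi_i\|_1\le s_k$, and Lemma~\ref{l1} gives, for $i\ne j$,
\[
\E\langle\chi_i,\chi_j\rangle\le\|\E\chi_i\|_{\max}\|\E\chi_j\|_1+C\alpha(n)s_k\lesssim\epsilon s_k .
\]
If all three members are regular, their median has at most $\sum_{i<j}\langle\chi_i,\chi_j\rangle$ bad entries. This sum reaches $s_{k+1}=s_k/\theta$ with probability $O(\theta\epsilon)$, which completes the induction. Finally, $s_J\le1$, so a regular matrix of level $J$ has no bad entry.
\end{proof}

We turn to the theorem. On $\mathcal E$, the interval in Step 1 contains $M_{ij}$, so
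\[
|\wh M_{ij}-M_{ij}|\le2\eta\wedge|\bar M_{ij}-M_{ij}| .
\]
Condition~\ref{c1} gives $\bB=\bM_{yf}\bM_{ff}^{-1}$ and $\Sig_u=\bM_{yy}-\bM_{yf}\bM_{ff}^{-1}\bM_{fy}$. Each entry of these matrices is a function of a bounded number of entries of $\bM$. As $\|\bM\|_{\max}\lesssim1$ and $\bM_{ff}\succeq c_1\bI$, these functions are uniformly Lipschitz on a neighbourhood of fixed size. Thus the error $\Delta$ in any entry of $\wh\bB$ or $\check\Sig_u$ satisfies
\begin{equation}\label{entry}
|\Delta|1_{\mathcal E}\lesssim\omega_0,\qquad \E(\Delta^21_{\mathcal E})\lesssim1/T .
\end{equation}

If $i$ and $j$ share a cluster, then $\Sigma_{u,ij'}=\Sigma_{u,jj'}$ for all $j'\ne i,j$. If $i\in G_k$ and $j\in G_{k'}$ with $k\ne k'$, choose $i'\in G_k\setminus\{i\}$ and $j'\in G_{k'}\setminus\{j\}$. As in \citet{bunea2020},
\[
(\Sigma_{u,ii'}-\Sigma_{u,ji'})-(\Sigma_{u,ij'}-\Sigma_{u,jj'})=\Sigma_{z,kk}+\Sigma_{z,k'k'}-2\Sigma_{z,kk'}\ge2c_1,
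\]
so one of the two differences has modulus at least $c_1$. Since $\omega_0\to0$, Step 2 recovers the partition on $\mathcal E$. \qed

\subsection{Proof of Theorem~\ref{t2}}

On $\mathcal E$ we label the clusters so that $\wh\bA=\bA$. Lemmas~\ref{l3} and \ref{l4} control the cluster averages, Lemma~\ref{l5} collects the errors of the components, and Lemma~\ref{l6} transfers them to the inverse.

Lemma~\ref{l3} is a matrix inequality of Fuk--Nagaev type; see \citet{rio2017} for scalars and \citet{banna2016} for geometrically absolutely regular matrices. Its proof uses the method of \citet{ahlswede2002}, with the constant term subtracted from the exponential to remove the dimension, as in \citet{minsker2017}.

\begin{lemma}\label{l3}
Let $\bX_t$ be a local sequence of centred symmetric matrices with $\|\bX_t\|_\F\le R$. Suppose that, for every $s\ge1$, the matrix $\E(\sum_{t=1}^s\bX_t)^2$ has operator norm at most $sv$ and trace at most $sw$. Then, for $\sigma>0$ with $\sigma^2\ge Tv$ and for $x\ge1$,
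\[
\eP\Big(\Big\|\sum_{t=1}^T\bX_t\Big\|>2\sigma x\Big)\lesssim\frac{Tw}{\sigma^2}e^{-x}+T\Big(\frac R\sigma\Big)^{1+a}.
\]
\end{lemma}

\begin{proof}
The claim is trivial unless $R\le\sigma\le TR$. Cut $[T]$ into blocks of length $h=\lfloor\sigma/R\rfloor$, the last possibly shorter. It suffices to bound the sums over odd and even blocks separately by $\sigma x$. Let $\bU_1,\dots,\bU_N$ be the block sums of one parity divided by $\sigma$, and let $\bZ_i=\bU_1+\dots+\bU_i$, with $\bZ_0=\mb0$. Then
\[
N\le2T/h,\qquad \|\bU_i\|_\F\le1,\qquad \sum_i\|\E\bU_i^2\|\le1,\qquad \sum_i\tr\E\bU_i^2\le Tw/\sigma^2 .
\]
Put $\Phi(\bZ)=\tr(e^{\bZ}+e^{-\bZ}-2\bI)\ge0$. The Golden--Thompson inequality $\tr e^{\bZ+\bU}\le\tr(e^{\bZ}e^{\bU})$ gives
\begin{equation}\label{gt}
\Phi(\bZ+\bU)\le\Phi(\bZ)+\Phi(\bU)+\sum_\pm\langle e^{\pm\bZ}-\bI,e^{\pm\bU}-\bI\rangle .
\end{equation}
Let $\Lambda=e^x+e^{-x}-2\ge e^x/3$. Let $\Phi_i$ be the sequence $\Phi(\bZ_i)$ stopped when it first exceeds $\Lambda$, and let $\chi_i$ indicate that it has not stopped before index $i$. If $\chi_i=1$, then $\|\bZ_{i-1}\|\le x$. The identity $(e^s-1)^2=e^s(e^s+e^{-s}-2)$ then gives
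\[
\|e^{\pm\bZ_{i-1}}-\bI\|_\F^2\le e^x\Lambda\le3\Lambda^2 .
\]
Since $0\le e^s-1-s\le s^2$ for $|s|\le1$, we also have
\[
\|e^{\pm\bU_i}-\bI\|_\F\le2,\qquad \mb0\preceq\E e^{\pm\bU_i}-\bI\preceq\E\bU_i^2,\qquad \Phi(\bU_i)\le2\tr\bU_i^2 .
\]
Lemma~\ref{l1} and the inequality $e^{\pm\bZ}-\bI\preceq(e^{\bZ}+e^{-\bZ}-2\bI)+\bI$ now yield
\[
\E\big\langle\chi_i(e^{\pm\bZ_{i-1}}-\bI),e^{\pm\bU_i}-\bI\big\rangle\le\|\E\bU_i^2\|\,\E\Phi_{i-1}+\tr\E\bU_i^2+C\alpha(h)\Lambda .
\]
By \eqref{gt},
\[
\E\Phi_i\le(1+2\|\E\bU_i^2\|)\,\E\Phi_{i-1}+4\tr\E\bU_i^2+C\alpha(h)\Lambda .
\]
Iteration gives $\E\Phi_N\lesssim Tw/\sigma^2+N\alpha(h)\Lambda$. The event $\|\bZ_N\|>x$ implies $\Phi_N>\Lambda$. Markov's inequality and $N\alpha(h)\lesssim T(R/\sigma)^{1+a}$ finish the proof.
\end{proof}

\begin{lemma}\label{l4}
Let $\bxi_t\in\mathbb R^K$ be local, with $\E\bxi_t\bxi_t^\T=\bI$ and $\eP(\|\bxi_t\|^2>Kx)\lesssim x^{-q}$ for $x>0$. If $D\le T$, then $\|T^{-1}\sum_t\bxi_t\bxi_t^\T-\bI\|=\Op(\sqrt{D/T})$.
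\end{lemma}

\begin{proof}
The matrix $\bxi_t\bxi_t^\T1\{\|\bxi_t\|^2>R_0\}$ has $Q(u)\lesssim Ku^{-1/q}1\{u\le C/R_0\}$. By \eqref{exponents},
\[
\int_0^{C/R_0}K^2u^{-1/a-2/q}\,du\lesssim K^2R_0^{1/a+2/q-1}=D .
\]
By \eqref{variance}, its centred average is $\Op(\sqrt{D/T})$ in Frobenius norm.

The remainder is $\sum_{j\ge0}\bY_{jt}$, where $R_j=2^{-j}R_0$ and $\bY_{jt}=\bxi_t\bxi_t^\T1\{R_{j+1}<\|\bxi_t\|^2\le R_j\}$. For a unit vector $\mb v$, we have $\|\bY_{jt}\mb v\|^2\le R_j\{(\mb v^\T\bxi_t)^2\wedge R_j\}$. Markov's inequality thus gives $Q^2_{\bY_{jt}\mb v}(u)\le R_j(u^{-1}\wedge R_j)$. Also, $\|\bY_{jt}\|_\F\le R_j$ and $\eP(\bY_{jt}\ne\mb0)\lesssim2^{jq}/R_0$. Applying \eqref{variance} to $\bY_{jt}\mb v$ and to $\bY_{jt}$ shows that $\bY_{jt}-\E\bY_{jt}$ satisfies the assumptions of Lemma~\ref{l3} with $R=2R_j$ and
\[
v\lesssim\int_0^\infty u^{-1/a}R_j(u^{-1}\wedge R_j)\,du\lesssim R_j^{1+1/a}\le2^{-j}D,\qquad
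w\lesssim R_0^2\Big(\frac{2^{jq}}{R_0}\Big)^{1-1/a}\le2^{jq}D .
\]
For large $M\ge1$, take $\sigma_j=M2^{-j/2}\sqrt{TD}$ and $x_j=1+(q+2)j$. Since $R_0^{1+a}=D^a$, the probability in Lemma~\ref{l3} is at most a constant times
\[
M^{-2}2^{j(q+1)}e^{-(q+2)j}+(M2^{j/2})^{-1-a}(D/T)^{(a-1)/2}\le2M^{-2}2^{-j}.
\]
Sum over $j$. Outside an event of probability $O(M^{-2})$, the centred sum of the remainder has norm at most $\sum_j2\sigma_jx_j\lesssim M\sqrt{TD}$.
\end{proof}

For positive definite $\bV,\bV'$ and symmetric $\bS$, we shall use
\begin{gather}
\rho(\bV,\bS)\le2\|\bV^{-1/2}\bS\bV^{-1/2}-\bI\|,\qquad \rho(\bV',\bV)\le2\{\rho(\bV',\bS)+\rho(\bV,\bS)\},\label{rho1}\\
\|\bV'^{-1}-\bV^{-1}\|\le2\rho(\bV',\bV)\,(\|\bV^{-1}\|\vee\|\bV'^{-1}\|).\label{rho2}
\end{gather}
Each is immediate if the factor following the $2$ is at least $1/2$. Otherwise it follows by rearranging inequalities of the form $(1-\delta)\bS\preceq\bV\preceq(1+\delta)\bS$ with $\delta<1/2$.

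\begin{lemma}\label{l5}
Under Conditions~\ref{c1}--\ref{c4}:\\
{\rm(i)} $\|\wh\bB-\bB\|_{\max}+\|\wh\Sig_e-\Sig_e\|+\|\wh\Sig_z-\Sig_z\|_{\max}=\Op(\omega_0)$;\\
{\rm(ii)} $\|\wh\bB-\bB\|_\F+\|\wh\Sig_e-\Sig_e\|_\F=\Op(\sqrt{p/T})$ and $\|\wh\Sig_z-\Sig_z\|_\F=\Op(K/\sqrt T)$;\\
{\rm(iii)} $\rho(\wh\Sig_z,\Sig_z)=\Op(\zeta)$.
\end{lemma}

\begin{proof}
Property \eqref{entry} is preserved by averages and differences. It therefore holds for the entries of $\check\Sig_z-\Sig_z$, $\wh\Sig_e-\Sig_e$, $\bW(\wh\bB-\bB)$ and the diagonal matrix $\bW(\wh\Sig_e-\Sig_e)\bW^\T$. In particular, $\wh\Sig_e\succeq c_1\bI/2$ on $\mathcal E$. This proves (i) and (ii) with $\check\Sig_z$ in place of $\wh\Sig_z$, and it gives
\begin{equation}\label{small}
\|\bW(\wh\bB-\bB)\|_\F+\|\bW(\wh\Sig_e-\Sig_e)\bW^\T\|_\F=\Op(\sqrt{K/T}).
\end{equation}

We claim that $\rho(\Sig_z,\bS)=\Op(\sqrt{D/T})$. As $\rho\le1$, assume $D\le T$. The covariance matrix $\bV_0=\Sig_z+\bW\Sig_e\bW^\T$ of $\bW\mb u_t$ satisfies $\Sig_z\preceq\bV_0\preceq C\Sig_z$. Put $\bxi_t=\bV_0^{-1/2}\bW\mb u_t$. Then $\|\bxi_t\|^2\le KU/c_1$, where $U=K^{-1}\sum_kp_k^{-1}\sum_{i\in G_k}u_{it}^2$. By convexity,
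\[
\eP(U>2x)\le x^{-1}\E(U-x)_+\le x^{-1}\max_i\E(u_{it}^2-x)_+\lesssim x^{-q},
\]
so Lemma~\ref{l4} applies. By \eqref{small}, $T^{-1}\sum_t\|\bV_0^{-1/2}\wh{\mb z}_t-\bxi_t\|^2=\Op(K/T)$. Since $K\le D\le T$, the Cauchy--Schwarz inequality gives
\[
\Big\|\bV_0^{-1/2}\Big(\frac1T\sum_t\wh{\mb z}_t\wh{\mb z}_t^\T-\bV_0\Big)\bV_0^{-1/2}\Big\|=\Op(\sqrt{D/T}).
\]
The matrix in parentheses equals $\bS-\Sig_z+\bW(\wh\Sig_e-\Sig_e)\bW^\T$. The claim follows from \eqref{small}, $\bV_0\preceq C\Sig_z$ and \eqref{rho1}.

All three terms of $\mathcal L(\Sig_z)$ in \eqref{objective} are thus $\Op(T^{-1/2})$. As $\Sig_z$ is feasible, $\mathcal L(\wh\Sig_z)\le\mathcal L(\Sig_z)$. The triangle inequality and \eqref{rho1} give the three bounds for $\wh\Sig_z$.
\end{proof}

\begin{lemma}\label{l6}
Let $\Om(\bV,\bL)=(\Sig_e+\bA\bV\bA^\T+\bL\bL^\T)^{-1}$ and $\bL_0=\bB\Sig_f^{1/2}$. For $\bV,\bV'\succeq c_1\bI$ and any $p\times r$ matrix $\bL$:\\
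{\rm(i)} $\|\Om(\bV',\mb0)-\Om(\bV,\mb0)\|\lesssim\rho(\bV',\bV)/m$;\\
{\rm(ii)} $\|\Om(\bV',\bL_0)-\Om(\bV,\bL_0)\|\lesssim\kappa\,\rho(\bV',\bV)$;\\
{\rm(iii)} $\|\Om(\bV,\bL)-\Om(\bV,\bL_0)\|\lesssim1\wedge\{\|\bL-\bL_0\|/\sqrt{1+\lambda}\}$.
\end{lemma}

\begin{proof}
Every $\Om(\bV,\bL)$ has norm at most $1/c_1$. The resolvent identity reads
\begin{equation}\label{resolvent}
\Om(\bV',\bL)-\Om(\bV,\bL)=\{\bV'\bA^\T\Om(\bV',\bL)\}^\T(\bV'^{-1}-\bV^{-1})\{\bV\bA^\T\Om(\bV,\bL)\},
\end{equation}
and the middle factor has norm $O(\rho(\bV',\bV))$ by \eqref{rho2}.

(i) Put $\Th=\Om(\bV,\mb0)$, $\bN=(\bA^\T\Sig_e^{-1}\bA)^{-1}$ and $\bW_e=\bN\bA^\T\Sig_e^{-1}$. The matrix $\bN$ is diagonal with $\|\bN\|\lesssim1/m$. From $\bW_e\Sig_e\bW_e^\T=\bN$ we get $\|\bW_e\|\lesssim m^{-1/2}$. Moreover $\bW_e\Th^{-1}=(\bN+\bV)\bA^\T$, so
\begin{equation}\label{blup}
\bV\bA^\T\Th=\{\bI-\bN(\bN+\bV)^{-1}\}\bW_e .
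\end{equation}
The matrix in braces is bounded. Hence $\|\bV\bA^\T\Th\|\lesssim m^{-1/2}$. The same holds for $\bV'$, and \eqref{resolvent} gives (i).

(ii) The rows of $\bW_e$ are probability vectors and $\|\bL_0\|_{\max}\lesssim1$. So \eqref{blup} gives $\|\bV\bA^\T\Th\bL_0\|\lesssim\sqrt K$. Put $\bG=\Th^{1/2}\bL_0$. Since
\[
\Th\succeq(\|\Sig_e\|\bI+\bA\bV\bA^\T)^{-1}\succeq\|\Sig_e\|^{-1}(\bI-\bH),
\]
Condition~\ref{c4} gives $\bI+\bG^\T\bG\succeq c(1+\lambda)\bI$ for a constant $c>0$. Woodbury's formula is
\[
\Om(\bV,\bL_0)=\Th-\Th\bL_0(\bI+\bG^\T\bG)^{-1}\bG^\T\Th^{1/2},
\]
and $\|(\bI+\bG^\T\bG)^{-1}\bG^\T\|\lesssim(1+\lambda)^{-1/2}$. Therefore $\|\bV\bA^\T\Om(\bV,\bL_0)\|^2\lesssim1/m+K/(1+\lambda)$, and likewise for $\bV'$. If $\lambda\ge K$, this is $O(\kappa)$ and \eqref{resolvent} gives (ii). If $\lambda<K$, then $\kappa\ge1/2$. In that case apply \eqref{rho2} to the two $p\times p$ covariance matrices, whose value of $\rho$ is at most $\rho(\bV',\bV)$.

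(iii) Stack $\bG$ above $\bI_r$ to form $\bX$, and $\Th^{1/2}\bL$ above $\bI_r$ to form $\bX'$. Let $\mb P$ and $\mb P'$ be the orthogonal projections onto their column spaces. The upper left $p\times p$ block of $\mb P$ is $\bI-(\bI+\bG\bG^\T)^{-1}=\bI-\Th^{-1/2}\Om(\bV,\bL_0)\Th^{-1/2}$, and similarly for $\mb P'$. The left side of (iii) is thus at most $\|\Th\|\|\mb P-\mb P'\|$. The projections have equal rank, so
\[
\|\mb P-\mb P'\|=\|(\bI-\mb P')\mb P\|=\|(\bI-\mb P')(\bX-\bX')(\bX^\T\bX)^{-1}\bX^\T\|\lesssim\frac{\|\bL-\bL_0\|}{\sqrt{1+\lambda}} .\qedhere
\]
\end{proof}

These lemmas give the three parts of Theorem~\ref{t2}.

(i) From $\Sig_u\succeq c_1\bA\bA^\T$ we have $\|\Sig_u^{-1/2}\bA\|^2\le1/c_1$. By Lemma~\ref{l5}(ii),
\[
\|\wh\Sig_e-\Sig_e\|_{\Sig_u}=\Op(T^{-1/2}),\qquad \|\bA(\wh\Sig_z-\Sig_z)\bA^\T\|_{\Sig_u}=\Op(K/\sqrt{pT}).
\]
If $K>T$, the reduced estimator omits the cluster term. This costs $\|\bA\Sig_z\bA^\T\|_{\Sig_u}\le\sqrt{K/p}\le\phi$, because $\bA\Sig_z\bA^\T\preceq\Sig_u$ has rank $K$.

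(ii) This follows from Lemma~\ref{l5}(i), since $\|\bA\Del\bA^\T\|_{\max}=\|\Del\|_{\max}$ for any $\Del$.

(iii) Lemma~\ref{l5}(i) and \eqref{rho2} give $\|\wh\Sig_u^{-1}-\Om(\wh\Sig_z,\mb0)\|=\Op(\omega_0)$. Lemmas~\ref{l5}(iii) and \ref{l6}(i) give $\|\Om(\wh\Sig_z,\mb0)-\Sig_u^{-1}\|=\Op(\zeta/m)$. \qed

\subsection{Proof of Theorem~\ref{t3}}

With $\Del=\wh\bB-\bB$,
\begin{equation}\label{factor}
\wh\bB\wh\Sig_f\wh\bB^\T-\bB\Sig_f\bB^\T=\bB(\wh\Sig_f-\Sig_f)\bB^\T+\Del\wh\Sig_f\bB^\T+\bB\wh\Sig_f\Del^\T+\Del\wh\Sig_f\Del^\T .
\end{equation}

(i) We have $\|\Sig^{-1/2}\bB\|^2\le1/c_1$ and $\|\Sig^{-1/2}\Del\|_\F=\Op(\sqrt{p/T})$. The norm $\|\cdot\|_{\Sig}$ of \eqref{factor} is therefore $\Op(T^{-1/2}+\sqrt p/T)$, which is $\Op(T^{-1/2})$ for $p\le T$. For $p>T$, omitting the factor term costs $\|\bB\Sig_f\bB^\T\|_{\Sig}\le\sqrt{r/p}\lesssim T^{-1/2}$. Both claims follow from Theorem~\ref{t2}(i), as $\Sig\succeq\Sig_u$ implies $\|\cdot\|_{\Sig}\le\|\cdot\|_{\Sig_u}$.

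(ii) Since $r$ is fixed and $\|\bB\|_{\max}\le C_1$, Lemma~\ref{l5}(i) bounds \eqref{factor} by $\Op(\omega_0)$ in the maximum norm. Now add Theorem~\ref{t2}(ii).

(iii) Put $\wh\bL=\wh\bB\Sig_f^{1/2}$. Then
\[
\rho\big(\wh\Sig,\ \Sig_e+\bA\wh\Sig_z\bA^\T+\wh\bL\wh\bL^\T\big)\le c_1^{-1}\big(\|\wh\Sig_e-\Sig_e\|\vee\|\wh\Sig_f-\Sig_f\|\big)=\Op(\omega_0).
\]
By \eqref{rho2} and Lemmas~\ref{l5} and \ref{l6},
\begin{align*}
\|\wh\Sig^{-1}-\Om(\wh\Sig_z,\wh\bL)\|&=\Op(\omega_0),\\
\|\Om(\wh\Sig_z,\wh\bL)-\Om(\wh\Sig_z,\bL_0)\|&=\Op\big(1\wedge\sqrt{p/\{T(1+\lambda)\}}\big),\\
\|\Om(\wh\Sig_z,\bL_0)-\Sig^{-1}\|&=\Op(\kappa\zeta).
\end{align*}
The sum is $\Op(\psi)$. \qed

\subsection{Proof of Theorem~\ref{t4}}

Write KL for the Kullback--Leibler divergence. We use the following form of Fano's inequality \citep[see][]{gerchinovitz2020}. If laws $P_1,\dots,P_M$, $M\ge3$, have pairwise KL at most $\gamma$, and no outcome lies in more than two of the events $E_1,\dots,E_M$, then
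\begin{equation}\label{fano}
\min_iP_i(E_i)\le\frac{\gamma+\log2}{\log(M/2)} .
\end{equation}
The right side is at most $1/2$ if $M\ge64$ and $\gamma\le(\log M)/4$. If, in addition, the targets are pairwise at distance at least $s$, then every estimator has error at least $s/2$ with probability at least $1/2$ under one of the laws. Each rate is a sum of at most four terms, so we may treat the terms separately. Below, $c$ is a sufficiently small constant.

Fix a partition in which at least half of the clusters have at most $2m$ members. For $K\ge2$, one may take $K-1$ clusters of size $m$. This property is used only in (e), which is not needed for $K=1$ because then $\kappa\zeta\lesssim\omega_0$.

Since $p_k\ge2$, there are at least $p/3$ disjoint pairs of indices, each inside a cluster. Select $r+1$ disjoint groups of $N=\lfloor p/(3r+3)\rfloor$ pairs. To the pair $(i,i')$ attach $\mb d_i=(\bio_i-\bio_{i'})/\sqrt2$, where $\bio_i$ is the $i$th coordinate vector. These vectors are orthonormal and are annihilated by $\bA^\T$. For $j\in[r]$, let $\mb w_j$ be $N^{-1/2}$ times their sum over group $j$. Label the first members of the pairs in the last group $1,\dots,N$, and put
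\[
\mb g_\sigma=N^{-1/2}\sum_{i=1}^N\sigma_i\mb d_i,\qquad \sigma\in\{-1,1\}^N .
\]
The entries of $\mb w_j$ and $\mb g_\sigma$ are $O(p^{-1/2})$. Let $\mathcal C$ be a maximal set of sign vectors with $|\mb g_\sigma^\T\mb g_{\sigma'}|\le1/4$ for distinct members. Hoeffding's inequality gives $|\mathcal C|\ge e^{N/32}/2$.

In the reference model, $(\mb e_t,\mb z_t,\mb f_t)$ is standard Gaussian and independent over time, and $\bB=\sqrt\mu\,(\mb w_1,\dots,\mb w_r)$. We take $\mu=p$ unless stated otherwise. Let $\Sig_*$ be the target, $\Sig$ or $\Sig_u$, in this model. In both cases,
\begin{equation}\label{reference}
\Sig_*\succeq\bI,\qquad \Sig_*\mb d_i=\mb d_i\quad(i\in[N]),\qquad \Sig_*^{-1}\bA=\bA(\bI+\bA^\T\bA)^{-1}.
\end{equation}
All the modifications below have bounded loadings and $\bB^\T(\bI-\bH)\bB\succeq\mu\bI$ with $\lambda\le\mu\le2p$. The Gaussian ones have latent covariance matrices with eigenvalues in $[1/2,3/2]$, so they belong to $\mathcal P$. The KL between two such centred Gaussian laws is at most a constant times the squared Frobenius distance of their covariance matrices. When $\bB$ is held fixed, the KL of the data is at most that of the latent process.

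\medskip\noindent\emph{(a) The term $\omega_0$.}
Take $\Sig_e=\bI+\delta\bio_j\bio_j^\T$ for $j\in[N]$, with $\delta=c\omega_0$. The KL is $O(c^2\log p)$. The targets $\Sig_{(j)}$ are $\delta$ apart in the maximum norm. By \eqref{reference} and the Sherman--Morrison formula,
\[
\mb d_i^\T\Sig_{(j)}^{-1}\mb d_i=1-\frac{\delta\,1\{i=j\}}{2\{1+\delta(\Sig_*^{-1})_{jj}\}},\qquad i,j\in[N].
\]
So their inverses are at least $\delta/4$ apart in operator norm, and \eqref{fano} applies to both losses.

\medskip\noindent\emph{(b) The first term of $\phi$.}
Here and in (c), every target $\Sig'$ satisfies $\Sig'\preceq2\Sig_*$, so $\|\cdot\|_{\Sig'}\ge\|\cdot\|_{\Sig_*}/2$. It therefore suffices to use the fixed norm $\|\cdot\|_{\Sig_*}$. Take $\Sig_e=\bI+\delta\sum_{i\le N}\sigma_i\bio_i\bio_i^\T$ for $\sigma\in\mathcal C$, with $\delta=c/\sqrt T$. The KL is $O(c^2N)$. The difference $\Del$ of two targets has $|\mb d_i^\T\Del\mb d_i|=\delta$ for at least $3N/8$ indices $i$. By \eqref{reference}, $\|\Del\|_{\Sig_*}\gtrsim\delta$, and \eqref{fano} applies.

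\medskip\noindent\emph{(c) The second term of $\phi$.}
For bounded $K$ this is covered by (b), so let $K$ exceed a large constant. A symmetric $K\times K$ matrix with zero diagonal and independent random signs above it has norm at most $C\sqrt K$ with probability at least $1/2$ \citep[Section 4.4]{vershynin2018}. Among the sign matrices with this norm bound, take a maximal family whose members differ pairwise in at least a quarter of their off-diagonal entries. By Hoeffding's inequality, it has at least $e^{K(K-1)/16}/2$ members $\mb E$. Take $\Sig_z=\bI+\delta\mb E$ with $\delta=c/\sqrt{K\vee T}$. The KL is $O(c^2K^2)$. Since \eqref{reference} gives $\bA^\T\Sig_*^{-1}\bA\succeq\bI/2$, the targets are at distance $\gtrsim\delta K/\sqrt p$, and \eqref{fano} applies.

\medskip\noindent\emph{(d) The last term of $\psi$.}
Let $\mu=1+\lambda$ and $\delta=c\{1\wedge\sqrt{p/(T\mu)}\}$. Replace the first column of $\bB$ by $\sqrt\mu\,\bbeta_\sigma$, where
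\begin{equation}\label{beta}
\bbeta_\sigma=\sqrt{1-\delta^2}\,\mb w_1+\delta\mb g_\sigma,\qquad\sigma\in\mathcal C .
\end{equation}
Conditioning on the factors shows that the KL is $T\mu\|\bbeta_\sigma-\bbeta_{\sigma'}\|^2/2\le2c^2p$. The precision matrix equals $-\mu(1+\mu)^{-1}\bbeta_\sigma\bbeta_\sigma^\T$ plus a matrix free of $\sigma$. For $\sigma\ne\sigma'$ we have $0\le\bbeta_\sigma^\T\bbeta_{\sigma'}\le1-3\delta^2/4$, and so
\begin{equation}\label{separation}
\|\bbeta_\sigma\bbeta_\sigma^\T-\bbeta_{\sigma'}\bbeta_{\sigma'}^\T\|=\{1-(\bbeta_\sigma^\T\bbeta_{\sigma'})^2\}^{1/2}\ge\delta/2 .
\end{equation}
The precision matrices are thus at least $\delta/4$ apart, and \eqref{fano} applies.

\medskip\noindent\emph{(e) The terms involving $\zeta$.}
We use a Markov chain that lingers at rare large values, a device familiar from \citet{doukhan1994}. For $\vartheta\in[1/4,1/2]$, let $\pi_\vartheta$ put mass $\vartheta/(2R_0)$ at each of $\pm\sqrt{R_0}$ and the rest at zero. Put $h=R_0^{1/a}\ge1$. Let $X_t$ be the stationary chain that is redrawn from $\pi_\vartheta$ with probability $1/h$ at each step, and otherwise stays where it is. Take it independent of the Gaussian variables. Let $\mb s\in\mathbb R^K$ be the unit vector proportional to the indicator of $\{k:p_k\le2m\}$. Add $X_t\mb s$ to $\mb z_t$, so that $\Sig_z=\bI+\vartheta\mb s\mb s^\T$.

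We check Condition~\ref{c2}. First, $\E|X_ts_k|^{2q}\le R_0^{q-1}(2/K)^q=2^q$. Second, for $[0,1]$-valued functions $\varphi$ and $\varphi'$,
\[
|\operatorname{cov}\{\varphi(X_0),\varphi'(X_j)\}|=(1-1/h)^j\,|\operatorname{cov}\{\varphi(X_0),\varphi'(X_0)\}|\le\frac{e^{-j/h}}{R_0}=\frac{e^{-j/h}}{h^a}\lesssim j^{-a}.
\]
By the Markov property this bounds the mixing coefficient of the chain. Adjoining an independent sequence that is independent over time leaves the coefficient unchanged. Hence these models lie in $\mathcal P$.

Compare $\vartheta=1/4$ with $\vartheta=1/4+\delta$, where $\delta=c\zeta$. Reveal the redraw times, whose law is free of $\vartheta$. The expected number of draws is at most $1+T/h$, and each has KL at most $C\delta^2/R_0$, by the chi-square bound. As $hR_0=D$, the total KL is at most $C\delta^2(1+T/D)\le1/8$. By Pinsker's inequality, every test between the two models errs with probability at least $3/8$ under one of them.

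It remains to separate the two precision matrices. Let $\Sig_0$ be the target covariance matrix before $X_t\mb s$ is added. Then $t_0=\mb s^\T\bA^\T\Sig_0^{-1}\bA\mb s\le1$, because $\Sig_0\succeq\bA\bA^\T$. The target precision matrix is
\[
\Sig_0^{-1}-\frac{\vartheta}{1+\vartheta t_0}\,\Sig_0^{-1}\bA\mb s\mb s^\T\bA^\T\Sig_0^{-1}.
\]
Its two values are therefore at least $(4/9)\,\delta\|\Sig_0^{-1}\bA\mb s\|^2$ apart. With the reference loadings, \eqref{reference} gives
\[
\|\Sig_0^{-1}\bA\mb s\|^2=\sum_ks_k^2\frac{p_k}{(1+p_k)^2}\gtrsim\frac1m .
\]
This yields the term $\zeta/m$ for both $\Sig_u^{-1}$ and $\Sig^{-1}$.

For the remaining term of $\psi$, take $\mu=K+\lambda$ and replace the first column of $\bB$ by $\sqrt K\bA\mb s+\sqrt\mu\,\mb w_1$ in both models. The entries of $\sqrt K\bA\mb s$ are at most $\sqrt2$. Put $t_1=\sum_ks_k^2p_k/(1+p_k)\in[1/2,1]$. The Sherman--Morrison formula, applied to this column, gives
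\[
|\mb w_1^\T\Sig_0^{-1}\bA\mb s|=\frac{\sqrt{\mu K}\,t_1}{1+\mu+Kt_1}\ge\frac16\sqrt{\frac K\mu}.
\]
The separation is thus $\gtrsim\zeta K/(K+\lambda)$. This completes parts (i)--(iii).

\medskip\noindent\emph{(f) Part (iv).}
Let $\mu=p$ and $\delta=c/\sqrt T$. If $\delta^2p<200$, then $\sqrt p/T\lesssim T^{-1/2}$ and part (i) suffices. Suppose that $\delta^2p\ge200$. Replace the first column of $\bB$ by $\sqrt p\,(\mb w_1+\delta\mb g_\sigma)$ for $\sigma\in\mathcal C$, and call the covariance matrix $\Sig_\sigma$. As in (d), the KL is at most $2c^2p$. By \eqref{fano} and part (i), it is enough to show that no matrix $\wt\Sig$ satisfies
\begin{equation}\label{both}
\|\wt\Sig-\Sig_\sigma\|_{\max}\le1/2,\qquad \|\wt\Sig-\Sig_\sigma\|_{\Sig_\sigma}\le\delta^2\sqrt p/200
\end{equation}
for three distinct members $\sigma^1,\sigma^2,\sigma^3$ of $\mathcal C$.

Suppose that one does. For each of the three,
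\[
\|\Sig_\sigma^{-1/2}\wt\Sig\Sig_\sigma^{-1/2}\|\le1+\delta^2p/200\le\delta^2p/100 .
\]
The Gram matrix of the three vectors $\mb g_{\sigma^k}$ has eigenvalues at least $1/2$. Their span therefore contains vectors $\mb h_1,\mb h_2,\mb h_3$ with $\mb h_i^\T\mb g_{\sigma^k}=1\{i=k\}-1/3$, $\|\mb h_i\|^2\le2$ and $\sum_i\mb h_i=\mb0$. Put
\[
\mb v_i=p^{-1/2}(\mb w_1/3+\mb h_i/\delta),\qquad\text{so that}\qquad\|\mb v_i\|^2\le3/(\delta^2p).
\]
For $k\ne i$, the vector $\mb v_i$ is orthogonal to the columns of $\bA$ and to those of $\bB$ in model $\sigma^k$. Hence $\Sig_{\sigma^k}\mb v_i=\mb v_i$. Given $i$ and $j$, choose $k\notin\{i,j\}$ to obtain $|\mb v_i^\T\wt\Sig\mb v_j|\le3/100$. Thus $\mb v=\sum_i\mb v_i=\mb w_1/\sqrt p$ satisfies $\mb v^\T\wt\Sig\mb v\le27/100$. But $\mb v^\T\Sig_\sigma\mb v\ge1$ and $\|\mb v\|_1\le1$, so the first inequality in \eqref{both} gives $\mb v^\T\wt\Sig\mb v\ge1/2$. This is a contradiction. \qed

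\subsection{Proof of Theorem~\ref{t5}}

Take two clusters of equal size, and let $(\mb e_t,\mb z_t,f_t)$ be standard Gaussian and independent over time. Put $\bB=\mb1_p+\bbeta_\sigma$ for $\sigma\in\mathcal C$, with $\bbeta_\sigma$ as in \eqref{beta} and $\delta$ a small constant.

Conditions 1, 2 and 5 of \citet{li2025} are immediate. Their Condition 3 holds because $p=T=o(T^{3/2})$ and $K=2$. Their Condition 4 holds because $\operatorname{cor}(u_{it}-u_{jt},u_{i't})=1/\sqrt8$ whenever $i'\ne i$ shares a cluster with $i$ and $j$ does not. Their Condition 6 holds because $\bB^\T\bB=p+1$ and $\|\bB\|_{\max}\le2$.

The pairwise KL is at most $2p\delta^2$, which is below $(\log|\mathcal C|)/4$ for small $\delta$ and large $p$. The number $t_2=\bB^\T\Sig_u^{-1}\bB=1+\sum_kp_k/(1+p_k)$ is at most $3$ and is free of $\sigma$. By the Sherman--Morrison formula,
\[
(\bI-\bH)\Sig^{-1}(\bI-\bH)=\bI-\bH-\frac{\bbeta_\sigma\bbeta_\sigma^\T}{1+t_2}.
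\]
By \eqref{separation}, the precision matrices are at least $\delta/8$ apart. The claim follows from \eqref{fano}. \qed

\end{document}
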